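# Lower Bounds for Exact Duality for Weak Quasi Efficiency of Multiobjective Fractional Problems via Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

Weak duality for weak quasi-efficient solutions carries an error term $\alpha\|x-u\|$. With one objective, a single $\alpha$-Lipschitz perturbation removes this term at all quasi-solutions at once. With two objectives this fails by an amount that does not vanish with $\alpha$. For convex problems with two 1-Lipschitz objectives, the least Lipschitz constant with which $N$ perturbations always suffice tends to $\tanh\frac{\ln 2}{2N}$ as $\alpha\downarrow0$. For $N=1$ the limit is $1/3$. If one objective may be a convex function divided by an arbitrary positive affine function, the constant is at least $1/3$ for every $N$. For a fixed number $p$ of convex 1-Lipschitz objectives and small $\beta\geqslant2\alpha$, the worst-case number of $\beta$-Lipschitz perturbations is $\beta^{-(p-1)}$, up to factors polylogarithmic in $1/\alpha$.

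*Keywords:* Multiobjective fractional problem, weak quasi-efficient solution, duality, Lipschitz perturbation, Borsuk–Ulam theorem.

*2020 Mathematics Subject Classification:* 90C29, 90C32, 90C46, 90C31.

## 1. Introduction

Duality for exact solutions of multiobjective fractional programs is well developed. Mukherjee [13] proved duality theorems under generalized convexity, and Boţ et al. [3] built a dual from conjugate functions. Quasi-solutions go back to the variational principle of Ekeland [6], and Loridan [10] studied them for vector problems. Golestani et al. [8] obtained Kuhn-Tucker conditions for weak quasi-efficiency. Luu and Linh [11] treated fractional objectives $\phi=(f_1/g_1,\dots,f_p/g_p)$ and introduced duals of Mond-Weir and Wolfe types. With a common tolerance $\alpha$ and $e=(1,\dots,1)$, their weak duality relation between a primal point $x$ and a dual point $u$ reads
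$$\phi(x)+\alpha\|x-u\|e\not<\phi(u).\tag{1}$$
A feasible point $u$ satisfies (1) for all feasible $x$ precisely when it is weak quasi-efficient.

The proofs in [11] regard such a point as an exact solution for the perturbed objective $\phi+\alpha\|\cdot-u\|e$, which changes with $u$. We ask whether (1) can be improved to
$$\phi(x)+\psi(x)\not<\phi(u)+\psi(u),\tag{2}$$
where $\psi$ has a small Lipschitz constant $\beta$ and does not depend on $u$, or at least comes from a fixed list of $N$ maps. Relation (2) is weak duality without an error term. It would place the weak quasi-efficient set inside the weak efficient sets of $N$ nearby problems.

For one objective, $N=1$ and $\beta=\alpha$ suffice. For two 1-Lipschitz objectives, we obtain the following worst-case values of the least admissible $\beta$, in the limit $\alpha\downarrow0$.

| Objectives, on a convex feasible set | Least $\beta$ with $N$ perturbations |
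|---|---|
| linear, or convex | $\tanh\frac{\ln2}{2N}$ |
| convex over positive affine | between $1/3$ and $1/2$, for every $N$ |
| smooth pseudolinear, or arbitrary | $1/2$, for every $N$ |

The first row also holds for convex numerators over a common positive affine denominator $g$, provided $\sup g/\inf g$ stays bounded. For a fixed number $p$ of convex 1-Lipschitz objectives and small $\beta\geqslant2\alpha$, a grid of weighted sums gives $O(\beta^{-(p-1)})$ perturbations. We show that in the worst case no construction saves more than a factor polylogarithmic in $1/\alpha$, and that order $\beta^{-p/2}$ is necessary however small $\alpha$ is.

We know of no earlier bounds for (2) with several objectives. The scalar case is an application of McShane's extension formula [12]. The closest result in spirit is due to Páles [14], who split approximately convex functions of one variable into a convex part and small bounded and Lipschitz parts. Our use of the antipodal theorem follows the lower bounds for nonlinear widths of DeVore et al. [5]. Section 6 borrows convexly separated sequences from Artstein et al. [1], local modifications of a strictly convex surface from Bronshtein [4], and the coding of Lipschitz maps from Kolmogorov and Tikhomirov [9].

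Section 2 fixes notation and collects tools. Section 3 constructs perturbations. Section 4 gives the matching lower bound for two linear objectives. Section 5 treats unequal denominators and pseudolinear objectives, and Section 6 treats any number of objectives.

## 2. Preliminaries

Let $M$ be a nonempty subset of a Banach space $X$. We study the problem
$$\text{(MFP)}\qquad\min\ \phi(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to }x\in M,$$
where $g_i>0$ on $M$. The problem is *convex* if $M$ and the $f_i$ are convex and all $g_i\equiv1$.

We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The relation $z<z'$ means $z_i<z_i'$ for all $i$, and $\Sigma:=\{\tau\in\mathbb R^p_+:\sum_i\tau_i=1\}$. A map into $\mathbb R^p$ is *$\beta$-Lipschitz* if each component is. We usually take $\phi$ to be 1-Lipschitz. For $L$-Lipschitz objectives, replace $\alpha,\beta$ by $\alpha/L,\beta/L$.

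Following [8, 11], the set of *weak quasi-efficient solutions* with tolerance $\alpha$ is
$$E_\alpha(\phi):=\{u\in M:\ (1)\text{ holds for all }x\in M\}.$$
Thus $E_0(\phi)$ is the set of weak efficient solutions. From now on $\alpha,\beta>0$.

**Definition 2.1.** Maps $\psi^1,\dots,\psi^N:M\to\mathbb R^p$ form an *exact family* if
$$E_\alpha(\phi)\subset\bigcup_{j=1}^NE_0(\phi+\psi^j).$$
The least size of an exact family of $\beta$-Lipschitz maps, possibly infinite, is denoted by $\mathcal N(\phi;\alpha,\beta)$.

The maps $\psi^j$ need not be convex. If they are $\beta$-Lipschitz, the union above is contained in $E_\beta(\phi)$.

**Remark 2.2.** The strong duality theorem [11, Theorem 6.2] is stated with weak efficiency in the dual, but its proof concludes only weak quasi-efficiency. The two differ. For $\phi(x)=\alpha x$ on $[0,1]$, every point is a quasi-solution and is dual feasible, yet only $u=1$ maximizes the dual objective. An exact family with one member restores exactness, since each point of $E_\alpha(\phi)$ is then a weak minimum of $\phi+\psi$ on $M$ and a weak maximum on $E_\alpha(\phi)$.

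Our main upper bounds use the following assumption, with $\kappa\geqslant1$.

**(C$_\kappa$)** $M$ is convex, $g_1=\dots=g_p=g$, $\sup_Mg\leqslant\kappa\inf_Mg$, and $f_i-\phi_i(u)g$ is convex on $M$ for all $i$ and all $u\in M$.

The last requirement holds if the $f_i$ are convex and $g$ is affine. It also holds if the $f_i$ are convex and nonnegative and $g$ is concave. Convex problems satisfy (C$_1$).

**Proposition 2.3.** *Assume* (C$_\kappa$). *For each $u\in E_\alpha(\phi)$ there is $\tau\in\Sigma$ such that*
$$\langle\tau,\phi(x)-\phi(u)\rangle\geqslant-\kappa\alpha\|x-u\|\quad(\forall x\in M).$$

*Proof.* Put $\overline g=\sup_Mg$. The functions
$$F_i(x)=g(x)(\phi_i(x)-\phi_i(u))+\alpha\overline g\|x-u\|$$
are convex, and by (1) they are nowhere all negative on $M$. The convex alternative theorem [7] then gives $\tau\in\Sigma$ with $\sum_i\tau_iF_i\geqslant0$ on $M$. Divide by $g(x)\geqslant\overline g/\kappa$. □

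**Proposition 2.4.** *Let $\Lambda$ be the minimum of finitely many functionals $\langle\tau,\cdot\rangle$ with $\tau\in\Sigma$. Let $\zeta:M\to\mathbb R^p$ be $\eta$-Lipschitz, $\eta\geqslant0$, and put $G=\Lambda\circ(\phi+\zeta)$. Suppose that $A\subset M$ and*
$$G(x)\geqslant G(u)-\beta\|x-u\|\quad(\forall u\in A,\ x\in M).$$
*Then $A\subset E_0(\phi+\psi)$ for some $(\beta+\eta)$-Lipschitz map $\psi$.*

*Proof.* We may assume $A\neq\emptyset$. The function $G_0(x)=\sup_{u\in A}(G(u)-\beta\|x-u\|)$ is $\beta$-Lipschitz, satisfies $G_0\leqslant G$, and equals $G$ on $A$. Put $\psi=\zeta-G_0e$. Then $\Lambda\circ(\phi+\psi)=G-G_0$ is nonnegative and vanishes on $A$. The claim follows because $z<z'$ implies $\Lambda(z)<\Lambda(z')$. □

We also need the Borsuk–Ulam theorem [2]. Let $W_m$ be the boundary of $[-1,1]^m$.

**Proposition 2.5.** *If $k<m$ and $F:W_m\to\mathbb R^k$ is continuous, then $F(w)=F(-w)$ for some $w\in W_m$.*

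## 3. Sufficient conditions for exact duality

We start with the bounds that come from weighted sums.

**Theorem 3.1.**

(i) *If $p=1$, then $\mathcal N(\phi;\alpha,\alpha)\leqslant1$.*

(ii) *If $p=2$ and $\phi$ is 1-Lipschitz, then $\mathcal N(\phi;\alpha,\frac{1+\alpha}2)\leqslant1$.*

(iii) *If $\phi$ is 1-Lipschitz,* (C$_\kappa$) *holds and $\beta>\kappa\alpha$, then*
$$\mathcal N(\phi;\alpha,\beta)\leqslant\Big(2+\frac p{\beta-\kappa\alpha}\Big)^{p-1}.$$

*Proof.* We use Proposition 2.4 with $\zeta=0$. For (i), take $G=\phi$.

For (ii), take $G=(\phi_1+\phi_2)/2$. If $u\in E_\alpha(\phi)$, one of the two differences $\phi_i(x)-\phi_i(u)$ is at least $-\alpha\|x-u\|$, and the other is at least $-\|x-u\|$.

For (iii), let $k=\lceil p/(\beta-\kappa\alpha)\rceil$. The grid $\Sigma\cap k^{-1}\mathbb Z^p$ has at most $(k+1)^{p-1}$ points, and each $\tau\in\Sigma$ is within $\ell_1$-distance $p/k$ of it. By Proposition 2.3, each $u\in E_\alpha(\phi)$ satisfies the inequality of Proposition 2.4 with $G=\langle\tau',\phi\rangle$ for some grid point $\tau'$. Take one perturbation for each $\tau'$. □

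For two objectives, one perturbation can serve two weights. Put
$$\beta_N:=\frac{2^{1/N}-1}{2^{1/N}+1}=\tanh\frac{\ln2}{2N}.$$

**Theorem 3.2.** *Let $p=2$, let $\phi$ be 1-Lipschitz, and assume* (C$_\kappa$). *Then, for every $N\geqslant1$,*
$$\mathcal N\big(\phi;\alpha,\beta_N+5\sqrt{\kappa\alpha}\big)\leqslant N.$$

*Proof.* Put $a=\kappa\alpha$, $\eta=\sqrt a$ and $b=\beta_N\leqslant1/3$. If $a\geqslant1$, the map $\psi=-\phi$ suffices, so let $a<1$.

Set $t=(\phi_1+\phi_2)/2$ and $y=(\phi_1-\phi_2)/2$. For $u,x\in M$, write $\Delta t=t(x)-t(u)$ and $\Delta y=y(x)-y(u)$. Then
$$|\Delta t|+|\Delta y|=|\phi(x)-\phi(u)|\leqslant\|x-u\|.\tag{3}$$
The weighted sums of $\phi$ are the functions $t-sy$ with $s\in[-1,1]$. Hence Proposition 2.3 gives, for each $u\in E_\alpha(\phi)$, a number $s(u)\in[-1,1]$ such that
$$\Delta t\geqslant s(u)\Delta y-a\|x-u\|\quad(\forall x\in M).\tag{4}$$

Consider the $2N+1$ nodes $\pm(2^{k/N}-1)$, $k=0,\dots,N$. Since $(1+b)/(1-b)=2^{1/N}$, consecutive nodes $\sigma<\sigma'$ satisfy
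$$\sigma+b(1+|\sigma|)=\sigma'-b(1+|\sigma'|),\qquad\sigma\sigma'\geqslant0.\tag{5}$$
The interval $[-1,1]$ is the union of $N$ intervals, each spanned by three consecutive nodes $\sigma_-<\sigma<\sigma_+$. Fix such a triple. Let $q_-,q_+\in[-1,1]$ be the common values in (5) for the pairs $(\sigma_-,\sigma)$ and $(\sigma,\sigma_+)$. It is enough to find one perturbation for the set
$$A=\{u\in E_\alpha(\phi):\sigma_-\leqslant s(u)\leqslant\sigma_+\},$$
which we may assume nonempty.

For nonempty $B\subset A$, $x\in M$ and $r\in\mathbb R$, define
$$h_x^B(r)=\sup_{u\in B}\big[t(u)+s(u)(r-y(u))-a\|x-u\|\big],\qquad h_x=h_x^A.$$
By (4), these functions are finite and
$$h_x(y(x))\leqslant t(x),\quad\text{with equality for }x\in A.\tag{6}$$
Moreover, $h_x^B(r)$ is $a$-Lipschitz in $x$ and convex in $r$, with slopes between $\inf_Bs$ and $\sup_Bs$.

Let $A_-=\{u\in A:s(u)\leqslant\sigma-\eta\}$ and $A_+=\{u\in A:s(u)\geqslant\sigma+\eta\}$. Suppose first that both are nonempty. The function $h_x^{A_+}-h_x^{A_-}$ has slopes at least $2\eta$ and is $2a$-Lipschitz in $x$. So it has a unique zero $c(x)$, and $c$ is Lipschitz with constant $a/\eta=\eta$. To the left of $c(x)$ we have $h_x=h_x^{A\setminus A_+}$, and to the right $h_x=h_x^{A\setminus A_-}$. Put $H(r)=\max(q_-r,q_+r)$.

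If $A_-$ is empty, put instead $c=0$ and $H(r)=q_+r$. If only $A_+$ is empty, put $c=0$ and $H(r)=q_-r$. In every case, for each $x$ and almost every $r$, one of the following holds:
$$\begin{aligned}H'(r-c(x))=q_-\quad&\text{and}\quad\sigma_-\leqslant h_x'(r)\leqslant\sigma+\eta,\\H'(r-c(x))=q_+\quad&\text{and}\quad\sigma-\eta\leqslant h_x'(r)\leqslant\sigma_+.\end{aligned}\tag{7}$$

Now fix $u\in A$ and $x\in M$, and put
$$\Delta H=H(y(x)-c(u))-H(y(u)-c(u)).$$
Let $l_-$ and $l_+$ be the lengths of the parts of the interval between $y(u)$ and $y(x)$ on which $H'(\cdot-c(u))$ equals $q_-$ and $q_+$, respectively. Define
$$T=\begin{cases}\sigma_-l_-+\sigma l_+,&\text{if }\Delta y\geqslant0,\\-\sigma l_--\sigma_+l_+,&\text{if }\Delta y<0.\end{cases}$$
In both cases (5) gives
$$\Delta H=T+b|T|+b|\Delta y|.$$
By (7), (6) and (3),
$$T\leqslant h_u(y(x))-h_u(y(u))+\eta|\Delta y|\leqslant\Delta t+(a+\eta)\|x-u\|.$$
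The function $T\mapsto T+b|T|$ is increasing and $\frac43$-Lipschitz. Using (3) and $a\leqslant\eta$, we get
$$\Delta H\leqslant\Delta t+(b+3\eta)\|x-u\|.$$

Since $H$ is 1-Lipschitz and $c$ is $\eta$-Lipschitz, the function $G=t-H(y-c)$ satisfies
$$G(x)-G(u)\geqslant\Delta t-\Delta H-\eta\|x-u\|\geqslant-(b+4\eta)\|x-u\|.$$
Finally, $G$ is the minimum of at most two weighted sums of $\phi+(-c,c)$. Proposition 2.4 supplies a $(b+5\eta)$-Lipschitz perturbation for $A$. □

## 4. Lower bounds for linear problems

To show that $\beta_N$ cannot be lowered, we find two points at which all the perturbations agree.

**Proposition 4.1.** *Let $o:W_m\to M$ be continuous. Suppose that, whenever $w\in W_m$ has a coordinate equal to $1$, there are $u\in E_\alpha(\phi)$ and $x\in M$ with*
$$\phi(u)-\phi(x)>\beta\big(\|u-o(w)\|+\|x-o(-w)\|\big)e.\tag{8}$$
*Then $\mathcal N(\phi;\alpha,\beta)\geqslant m/p$.*

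*Proof.* Let $\psi^1,\dots,\psi^N$ be $\beta$-Lipschitz, with $pN<m$. By Proposition 2.5, some $w$ satisfies $\psi^j(o(w))=\psi^j(o(-w))$ for all $j$. After replacing $w$ by $-w$ if necessary, one coordinate of $w$ equals $1$. For the corresponding $u$ and $x$,
$$|\psi^j(u)-\psi^j(x)|\leqslant\beta\big(\|u-o(w)\|+\|x-o(-w)\|\big).$$
By (8), $(\phi+\psi^j)(x)<(\phi+\psi^j)(u)$ for every $j$. So the family is not exact. □

Given $\tau^1,\dots,\tau^m\in\Sigma$, consider the following problem in $\mathbb R^p\times\mathbb R^m$ with the maximum norm:
$$\text{(LP)}\qquad\min\ \phi(z,v):=z\quad\text{subject to }\ \alpha v_k-\langle\tau^k,z\rangle\leqslant0\quad(k=1,\dots,m).$$
Its objectives are 1-Lipschitz. If the $k$-th constraint is active at a feasible point $u$, then $\langle\tau^k,\phi(x)-\phi(u)\rangle\geqslant-\alpha\|x-u\|$ for all feasible $x$. Hence $u\in E_\alpha(\phi)$. Such a point is also feasible for the Mond-Weir dual of [11], with weight $\tau^k$ and multiplier $1$ on that constraint.

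**Proposition 4.2.** *Suppose that there are $z^k,\overline z^k\in\mathbb R^p$ $(k=1,\dots,m)$ such that*
$$z^k-\overline z^k>\beta(|z^k|+|\overline z^k|)e,\qquad\langle\tau^k,z^k\rangle\leqslant0,\qquad\langle\tau^l,\overline z^k\rangle\geqslant0\ \ (l<k).\tag{9}$$
*Then* (LP) *satisfies $\mathcal N(\phi;\alpha,\beta)\geqslant m/p$.*

*Proof.* Subtracting $\epsilon e$ from each $z^k$, with $\epsilon>0$ small, preserves (9). We may therefore assume that
$$\langle\tau^k,\overline z^k\rangle\leqslant\langle\tau^k,z^k\rangle\leqslant-\epsilon.$$
Choose $r_1,\dots,r_m>0$ with $\epsilon r_l\geqslant r_k\max(|z^k|,|\overline z^k|)$ whenever $l>k$. For $w\in W_m$, define $v(w)$ by
$$\alpha v_k(w)=r_k\Big\langle\tau^k,\frac{1+w_k}2z^k+\frac{1-w_k}2\overline z^k\Big\rangle.$$
Then $\alpha v_k(w)\leqslant-\epsilon r_k$, so $o(w):=(0,v(w))$ is feasible.

If $w_k=1$, put $u=(r_kz^k,v(w))$ and $x=(r_k\overline z^k,v(-w))$. Both points satisfy the $k$-th constraint with equality. They satisfy the constraints with $l<k$ because $\langle\tau^l,z^k\rangle\geqslant\langle\tau^l,\overline z^k\rangle\geqslant0$, and those with $l>k$ by the choice of $r_l$. Thus $u\in E_\alpha(\phi)$ and $x\in M$. The first inequality in (9), multiplied by $r_k$, is (8). □

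**Theorem 4.3.** *For every $N\geqslant1$ and $\alpha>0$, there is a problem* (LP) *with two objectives and $2N+1$ constraints such that $\mathcal N(\phi;\alpha,\beta)>N$ for all $\beta<\beta_N$.*

*Proof.* Put $\lambda_k=2^{k/N-1}$ for $k=0,\dots,N$. We list $2N+1$ triples $(\tau,z,\overline z)$ satisfying (9). The first is
$$\tau=(\tfrac12,\tfrac12),\qquad z=0,\qquad\overline z=-e.$$
It is followed, for $k=1,\dots,N$, by
$$\tau=(\lambda_k,1-\lambda_k),\qquad z=(\lambda_k-1,\lambda_k),\qquad\overline z=(\lambda_{k-1}-1,\lambda_{k-1}).$$
Here $\langle\tau,z\rangle=0$ and
$$z-\overline z=(\lambda_k-\lambda_{k-1})e=\beta_N(|z|+|\overline z|)e.$$
Every earlier weight $\tau'$ satisfies $\langle\tau',\overline z\rangle=\lambda_{k-1}-\tau_1'\geqslant0$.

The list ends with the same $N$ triples, in the same order, with their two coordinates interchanged. For these, every earlier weight satisfies $\langle\tau',\overline z\rangle=\lambda_{k-1}-\tau_2'\geqslant0$. Proposition 4.2 gives $\mathcal N(\phi;\alpha,\beta)\geqslant(2N+1)/2$. □

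Theorems 3.2 and 4.3 together determine the constant.

**Corollary 4.4.** *Let $b_N(\alpha,\kappa)$ be the infimum of those $\beta$ for which $\mathcal N(\phi;\alpha,\beta)\leqslant N$ in every problem with two 1-Lipschitz objectives satisfying* (C$_\kappa$). *Then*
$$\tanh\frac{\ln2}{2N}\ \leqslant\ b_N(\alpha,\kappa)\ \leqslant\ \tanh\frac{\ln2}{2N}+5\sqrt{\kappa\alpha}.$$

At $\alpha=0$ no perturbation is needed, so the constant jumps there.

**Remark 4.5.** The numbers $r_k$ may be scaled down together, so the lower bounds persist when (LP) is restricted to the unit ball. With the Euclidean norm, the distances in (8) grow by at most $\sqrt p$, and Proposition 4.2 gives $\mathcal N(\phi;\alpha,\beta/\sqrt p)\geqslant m/p$.

**Example 4.6.** For $N=1$ and $0<\alpha<1$, the problem of Theorem 4.3 is
$$\min\ (z_1,z_2)\quad\text{subject to }\ z_1+z_2\geqslant2\alpha v_1,\quad z_1\geqslant\alpha v_2,\quad z_2\geqslant\alpha v_3.$$
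Here $E_\alpha(\phi)$ is the boundary of the feasible cone. The two $\alpha$-Lipschitz maps $-\alpha(v_1,v_1)$ and $-\alpha(v_2,v_3)$ form an exact family. A single map needs Lipschitz constant at least $1/3$.

## 5. Unequal denominators and pseudolinear objectives

Without a common denominator, adding perturbations no longer drives the worst-case constant to zero. Recall that a differentiable function $F$ is *pseudolinear* if $F$ and $-F$ are both pseudoconvex.

**Theorem 5.1.** *Let $N\geqslant1$ and $\alpha>0$. In each of the following cases there is a problem with two 1-Lipschitz objectives, on a box $M$ in a finite-dimensional normed space, such that $E_\alpha(\phi)=M$ and $\mathcal N(\phi;\alpha,\beta)>N$.*

(i) *If $\beta<1/3$, one can take $\phi_1$ linear and $\phi_2=f/g$, with $f$ convex and nonnegative and $g$ affine and positive. Moreover, $\sup_Mg/\inf_Mg=2R^{2N+1}$, where $R$ depends only on $\beta$.*

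(ii) *If $\beta<1/2$, one can take both objectives smooth and pseudolinear.*

*Proof.* Let $m=2N+1$. In both cases $M=I\times[-1,1]^m$ for a compact interval $I$, and we write its points as $(y,w)$. The objectives will be 1-Lipschitz in $y$ and uniformly Lipschitz in $w$, with $\phi_1$ nonincreasing and $\phi_2$ nondecreasing in $y$.

Use the norm $|y|+K|w|$, with $K$ so large that $\phi$ is $\min(\alpha,1)$-Lipschitz in $w$ for this norm. Then $\phi$ is 1-Lipschitz. A change of $y$ alone cannot decrease both objectives, so $E_\alpha(\phi)=M$. It remains to verify (8).

(i) Fix $R>6/(1-3\beta)$ and let $I=[1,2R^m]$. For $k=1,\dots,m$, put
$$s_k(w)=(1+w_k)R^{k-1}+(1-w_k)R^k\in[2R^{k-1},2R^k],$$
$$F_k(y,w)=\max_{0\leqslant\rho\leqslant R^k}\big[2\rho(y-s_k(w))-\rho^2\big].$$
Define $\phi_1=-y$, $f=\max_kF_k$ and $g=y$. The function $f$ is a nonnegative maximum of affine functions.

The maximizer $\rho$ in $F_k$ is unique, and either $\rho=0$ or $\rho+s_k\leqslant y$. Hence
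$$\frac{\partial}{\partial y}\frac{F_k}y=\frac{2\rho s_k+\rho^2}{y^2}\in[0,1],$$
so $\phi_2$ has the required properties.

Let $o(w)=(1,w)$. If $w_k=1$, take $u=(R^k,w)$ and $x=(2R^k,-w)$. Then
$$\phi_2(u)\geqslant\frac{(R^k-2R^{k-1})^2}{R^k}\geqslant\Big(1-\frac4R\Big)R^k.$$
At $x$, the functions $F_l$ with $l\geqslant k$ vanish, so $\phi_2(x)\leqslant2R^{k-1}$. Also $\phi_1(u)-\phi_1(x)=R^k$. Therefore
$$\phi(u)-\phi(x)\geqslant(1-6/R)R^ke>3\beta R^ke.$$
The two distances in (8) add up to less than $3R^k$.

(ii) Fix $R>4/(1-2\beta)$ and let $I=[0,R^m]$. Choose smooth nondecreasing functions $\theta_k$, equal to $0$ on $(-\infty,R^{k-1}]$ and to $1$ on $[2R^{k-1},\infty)$. Let $F(\cdot,w)$ be the inverse of
$$c(r,w)=r+\sum_{k=1}^m\frac{1-w_k}2R^k\theta_k(r).$$
Then $F$ is smooth and $0<\partial_yF\leqslant1$. For each $r$, the difference $F(y,w)-r$ has the sign of the affine function $y-c(r,w)$. Where they vanish, their gradients are positive multiples of each other. Thus $F$ is pseudolinear.

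Put $\phi(y,w)=(-F(y,-w),F(y,w))$ and $o(w)=(0,w)$. If $w_k=1$, then
$$c(R^k-2R^{k-1},w)\leqslant R^k\leqslant c(2R^{k-1},-w).$$
For $u=(R^k,w)$ and $x=(R^k,-w)$, it follows that
$$\phi(u)-\phi(x)=\big(F(R^k,w)-F(R^k,-w)\big)e\geqslant(1-4/R)R^ke>2\beta R^ke.$$
This is (8). In both cases Proposition 4.1 applies. □

**Remark 5.2.** By Theorem 3.1(ii), the constant $1/2$ is optimal as $\alpha\downarrow0$. In (i), the ratio $\sup g/\inf g$ does not depend on $\alpha$. So the common denominator in Theorem 3.2 cannot be replaced by a bound on each denominator separately.

## 6. Problems with many objectives

We now compare the grid of Theorem 3.1(iii) with arbitrary exact families. In this section $p\geqslant2$, and all constants depend only on $p$.

**Theorem 6.1.** *There is $c_p>0$ such that, for all sufficiently small $\beta$ and every $\alpha>0$, some problem* (LP) *with $p$ objectives satisfies $\mathcal N(\phi;\alpha,\beta)\geqslant c_p\beta^{-p/2}$.*

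*Proof.* Put $\delta=6\beta\leqslant1$. Within its affine hull, $\Sigma$ contains the Euclidean ball of radius $1/p$ about its barycentre. Take concentric spheres with radii in $[\frac1{2p},\frac1p]$, spaced by $\delta$. On each choose a maximal $\sqrt{2\delta}$-separated set, which has at least $c\delta^{-(p-2)/2}$ points. List all these points by increasing radius as $\tau^1,\dots,\tau^m$. Then $m\geqslant c'\delta^{-p/2}$.

Let $\xi^k$ be the Euclidean unit vector pointing from $\tau^k$ to the barycentre. For $l<k$ we have $\langle\tau^l-\tau^k,\xi^k\rangle\geqslant\delta$. Indeed, the left side is at least the difference of the radii, and on a common sphere of radius $\rho$ it equals $|\tau^l-\tau^k|_2^2/(2\rho)$.

Put $z^k=\xi^k-\langle\tau^k,\xi^k\rangle e$ and $\overline z^k=z^k-\delta e$. Since $|z^k|+|\overline z^k|\leqslant5$, conditions (9) hold, and Proposition 4.2 applies. □

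Unless $\alpha$ is extremely small compared with $\beta$, a counting argument gives the full exponent $p-1$.

**Theorem 6.2.** *There is $C_p$ such that, for all sufficiently small $\beta$ and all $0<\alpha\leqslant\beta$, some convex problem with $p$ smooth 1-Lipschitz objectives, on a box in a finite-dimensional normed space, satisfies*
$$\mathcal N(\phi;\alpha,\beta)\geqslant\frac{\beta^{-(p-1)}}{\ln(1/\alpha)\,(\ln(1/\beta))^{C_p}}.$$

*Proof.* Put $d=p-1$, $\gamma_0=2^d+2p+1$ and $\gamma=2^d\gamma_0$. Let $\theta>0$ be a small constant, specified below. Let $n\geqslant0$ be the largest integer with
$$2^{n+1}(n+1)\beta\leqslant\theta^22^{-2\gamma},\tag{10}$$
and put $\epsilon=\theta^2/(n+1)$.

*The problem.* For $l=0,\dots,n$, let $\mathcal Q_l$ be the family of closed dyadic cubes of side $2^{-l}$ in $[0,1]^d$. Their total number $m$ is at most $2^{dn+1}$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]^d$ and to $0$ outside $[-1,1]^d$. For $Q\in\mathcal Q_l$ with centre $y_Q$, put $\chi_Q(y)=\chi(2^l(y-y_Q))$. On $M=[0,1]^d\times[0,1]^m$ define
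$$h(y,w)=\theta|y|_2^2+\epsilon\sum_{l=0}^n4^{-l}\sum_{Q\in\mathcal Q_l}w_Q\chi_Q(y).$$

Each point lies in at most $3^d$ supports of each level. We can therefore fix $\theta$, independently of $n$, so that $h(\cdot,w)$ is $\frac1{2d^2}$-Lipschitz and has Hessian at least $\theta$ times the identity. The function $h$ is affine in $w$, and its matrix of mixed second derivatives has bounded operator norm. Hence $\widehat h=h+B|w|_2^2$ is convex for a suitable constant $B$. Put
$$\phi_i=\frac{y_i}{2d}+\widehat h\quad(i\leqslant d),\qquad\phi_p=-\frac{y_1+\dots+y_d}{2d}+\widehat h.$$
Use the norm $|y|+K|w|$, where $K=C2^{dn}/\alpha$. For a large constant $C$, the map $\phi$ is $\alpha$-Lipschitz in $w$ for this norm, $\phi$ is 1-Lipschitz, and $Bm\leqslant\alpha K$.

Every $v\in\mathbb R^d$ satisfies $\max(v_1,\dots,v_d,-\sum_iv_i)\geqslant|v|/d$. So a change of $y$ alone cannot decrease all the objectives, and $E_\alpha(\phi)=M$.

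*Records.* Fix a $\beta$-Lipschitz map $\psi$, and put $\widehat\psi=\psi+B|w|_2^2e$. Let $S_l(w)$ be the set of cubes in $\mathcal Q_l$ that contain a point $y$ with $(y,w)\in E_0(\phi+\psi)$. Write $s_l$ for its cardinality, and put $T_l=s_0+\dots+s_l$. The parent of a cube in $S_l(w)$ lies in $S_{l-1}(w)$.

The *record* of $w$ at level $l$ is the tree $S_0(w),\dots,S_l(w)$, with each $Q\in S_k(w)$ labelled by
$$\big\lfloor2^k\widehat\psi(y_Q,w)/\beta\big\rfloor\in\mathbb Z^p.$$
Since $E_0(\phi+\psi)$ is compact, the set of $w$ with a given record is measurable.

As $w$ varies, each component of $\widehat\psi(y,w)$ varies by at most $2\beta K$. So the root has at most $(2K+2)^p$ possible labels. Since $\widehat\psi$ is $\beta$-Lipschitz in $y$, the label of a parent leaves at most $4^p$ choices for the label of a child. The tree itself is specified by $2^d$ bits for each node. Thus, at a given level, the number of records with $T\geqslant1$ nodes is at most
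$$(2K+2)^p\,2^{(\gamma_0-1)T}.\tag{11}$$

*The measure of one record.* Fix a record at level $l$. Sort the cubes of $S_l$ by the parities of their grid coordinates. The largest class $S'$ has at least $2^{-d}s_l$ members, and for $Q\in S'$ the function $\chi_Q$ vanishes on the other cubes of $S'$.

Suppose that $w$ and $w'$ both have this record and agree outside $S'$. For $Q\in S'$, choose $y\in Q$ with $(y,w)\in E_0(\phi+\psi)$. Equality of the labels gives $|\widehat\psi(y,w)-\widehat\psi(y,w')|\leqslant2^{1-l}\beta$, while
$$(\phi+\psi)(y,w)-(\phi+\psi)(y,w')=\epsilon4^{-l}(w_Q-w_Q')e+\widehat\psi(y,w)-\widehat\psi(y,w').$$
Some component of the left side is nonpositive. By symmetry in $w,w'$ and by (10),
$$|w_Q-w_Q'|\leqslant2^{l+1}\beta/\epsilon\leqslant2^{-(n-l+2\gamma)}.$$
Fubini's theorem now shows that the set of $w$ with this record has measure at most
$$2^{-2^{-d}(n-l+2\gamma)s_l}.\tag{12}$$

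*Counting.* Let $\psi^1,\dots,\psi^N$ be an exact family of $\beta$-Lipschitz maps. Define $D$ by $2^D=2^{dn+1}(n+1)(2K+2)^p$. We claim that
$$N\geqslant\frac{2^{dn}}{D(n+2)^\gamma}.\tag{13}$$
We may assume $N\leqslant2^{dn}$. For one perturbation and one level, (11) and (12) show that the inequality
$$2^{-d}(n-l+2\gamma)s_l\leqslant D+\gamma_0T_l\tag{14}$$
fails on a set of $w$ of measure at most $(2K+2)^p2^{-D}\sum_{T\geqslant1}2^{-T}$. The union of these sets, over all levels and all $N$ perturbations, has measure at most $1/2$. Fix $w$ outside it.

For each perturbation, put $U_l=D+\gamma_0T_l$ and $U_{-1}=D$. Inequality (14) says that $U_l-U_{l-1}\leqslant\gamma U_l/(n-l+2\gamma)$. Hence
$$\frac{U_l}{U_{l-1}}\leqslant1+\frac\gamma{n-l+\gamma}\leqslant\Big(1+\frac1{n-l+1}\Big)^\gamma.$$
Multiplying these inequalities gives $s_n\leqslant U_n\leqslant D(n+2)^\gamma$. Because $E_\alpha(\phi)=M$, each of the $2^{dn}$ cubes of $\mathcal Q_n$ belongs to $S_n(w)$ for some perturbation. This proves (13).

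Finally, the choice of $n$ gives $n\leqslant\log_2(1/\beta)$ and $2^n\geqslant c/(\beta\ln(1/\beta))$, and $\alpha\leqslant\beta$ gives $D\leqslant C'\ln(1/\alpha)$. Substituting these in (13) yields the theorem. □

## 7. Conclusions

The error term in the duality theorems of [11] cannot in general be absorbed into a bounded number of perturbations whose Lipschitz constants tend to zero with the tolerance. For convex problems with two 1-Lipschitz objectives, the limiting constant for $N$ perturbations is exactly $\tanh\frac{\ln2}{2N}$, and a linear problem attains it. For pseudolinear objectives it is $1/2$, whatever $N$ is.

Two gaps remain. For two convex-over-affine ratios, we only locate the limiting constant between $1/3$ and $1/2$. For $p\geqslant3$ convex objectives, when $\alpha\downarrow0$ with $\beta$ fixed, we only locate the worst-case number of perturbations between the orders $\beta^{-p/2}$ and $\beta^{-(p-1)}$.
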